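# A DIRECT PROOF OF ONE-STEP NEWTON TRACKING FOR SELF-CONCORDANT RISKS IN NON-STATIONARY WIRELESS SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eisen, Gatsis, Pappas, and Ribeiro gave conditions under which one Newton update per epoch keeps a dual resource allocation variable statistically accurate while the channel distribution drifts. Their argument relies on the regularized empirical risk being self-concordant in the standard normalization. Under that same hypothesis, we prove their theorem from a single Hessian estimate around the new minimizer and Taylor's formula. The Newton decrement is not used. The first of their two conditions and all of their assumptions on gradients turn out to be unnecessary. We also show by example that the hypothesis does not follow from self-concordance of the individual losses, and that the guarantee can fail without it. For individual losses that are self-concordant with Lipschitz gradients, the same proof gives the guarantee under a rescaled condition.

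***Index Terms*—** resource allocation, non-stationary channel, Newton's method, self-concordance

## 1. INTRODUCTION

When a fading distribution is unknown, transmit powers can be chosen by sampling the channel and minimizing an empirical version of the Lagrange dual function. If the distribution changes, this minimization has to be repeated at every epoch. The main theorem of Eisen, Gatsis, Pappas, and Ribeiro [1, Theorem 1] says that, for slow enough drift, one Newton update per epoch solves it to the accuracy that the samples permit.

The proof appears, in a control setting, in [2], and follows the analysis of Ada Newton [3]. It is organized around three estimates on the Newton decrement $\lambda$. First, bounds on the gradients are used to show that $\lambda<1/4$ at the previous iterate. Second, the contraction theorem $\lambda_+\le 2\lambda^2$ is invoked [4, Section 9.6.4]. Third, two-sided logarithmic bounds [5, Theorem 4.1.11] convert between $\lambda$ and suboptimality, before and after the update. A separate estimate bounds the suboptimality of the previous iterate for the new risk.

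In this paper we keep only that last estimate and remove the three on the decrement. In coordinates where the Hessian at the new minimizer is the identity, self-concordance says that nearby Hessians are close to the identity. Suboptimality is then comparable to squared distance, and the Newton update squares the distance.

The tools are classical. The integral formula for the Newton error is the textbook one [5, Section 1.2.4], and expressing self-concordance by comparing Hessians follows Renegar [6]. Errors of Newton-type methods are measured with the Hessian at the optimum in [7]. Closest to our argument, Jin and Mokhtari [8] pass from a bound on suboptimality to a ball in that norm in order to warm start quasi-Newton iterations. Our contribution is to show that this route proves the theorem of [1] in a few lines, with its constants and with fewer hypotheses.

Sections 2 and 3 recall the problem and the earlier guarantee, and Section 4 contains the proof. Section 5 is not needed for the proof. It explains why self-concordance has to be required of the risk itself, and what holds when it is required only of the individual losses.

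## 2. THE SAMPLED DUAL PROBLEM

A network of $m$ nodes observes a channel state $\mathbf h$, whose distribution at epoch $k$ is $\mathcal H_k$. Powers $\mathbf p(\mathbf h)$ and ergodic averages $\mathbf y\in\mathbb R^m$ are chosen to solve

$$\max_{\mathbf p,\mathbf y}\ C(\mathbf y)\quad\text{s.t.}\quad \mathbf y\le \mathbb E_{\mathbf h}\mathbf F(\mathbf h,\mathbf p(\mathbf h)),\quad G(\mathbf y)\ge0, \tag{1}$$

with $C$ and $G$ concave. The dual function is $L_k(\boldsymbol\mu)=\mathbb E_{\mathbf h\sim\mathcal H_k}f(\boldsymbol\mu,\mathbf h)$, where

$$f(\boldsymbol\mu,\mathbf h)=\max_{\mathbf p,\mathbf y}\Big\{C(\mathbf y)+\sum_{i=1}^m\mu_i\big(F_i(\mathbf h,\mathbf p)-y_i\big)+\mu_{m+1}G(\mathbf y)\Big\}. \tag{2}$$

Each loss $f(\cdot,\mathbf h)$ is convex. As in [1], it is taken to be finite and twice continuously differentiable on $\mathbb R^{m+1}$.

Let $\hat L_k$ be the average of $f(\cdot,\mathbf h)$ over $N$ samples from $\mathcal H_k$. Let $V=V_N>0$ be the statistical accuracy, that is, a uniform bound on $|\hat L_k-L_k|$ that holds with high probability (w.h.p.). For $\alpha,\beta>0$ and $0<\epsilon<1$, the regularized empirical risk is

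$$\hat R_k(\boldsymbol\mu)=\hat L_k(\boldsymbol\mu)+\frac{\alpha V}{2}\|\boldsymbol\mu\|^2-\beta V\sum_{i=1}^{m+1}\log_\epsilon\mu_i. \tag{3}$$

Here $\log_\epsilon t$ equals $\log t$ for $t\ge\epsilon$, and equals the second order Taylor polynomial of $\log$ at $\epsilon$ for $t<\epsilon$. The risk is twice continuously differentiable and strongly convex, so it attains its minimum $\hat R_k^*$. We call $\boldsymbol\mu$ *$V$-optimal* for $\hat R_k$ if $\hat R_k(\boldsymbol\mu)-\hat R_k^*\le V$.

## 3. THE NEWTON UPDATE AND ITS GUARANTEE

After sampling $\mathcal H_{k+1}$, the method sets

$$\boldsymbol\mu_{k+1}=\boldsymbol\mu_k-\nabla^2\hat R_{k+1}(\boldsymbol\mu_k)^{-1}\nabla\hat R_{k+1}(\boldsymbol\mu_k). \tag{4}$$

The setting of [1, Section 4] is as follows. The losses are self-concordant and have $\Delta$-Lipschitz gradients. The gradients of $\hat L_k$ and $L_k$ differ by at most $V^{1/2}$ w.h.p. The values and gradients of $L_k$ and $L_{k+1}$ differ by at most $D_k$ and $\bar D_k$, respectively. Finally, $\hat R_{k+1}$ is self-concordant, which is presented there as a consequence of the assumption on the losses.

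With $c=\alpha+\beta/\epsilon^2$, Theorem 1 of [1] states that (4) maps a $V$-optimal point of $\hat R_k$ to a $V$-optimal point of $\hat R_{k+1}$ w.h.p., provided that

$$\left(\frac{2(\Delta+cV)}{\alpha}\right)^{1/2}+\frac{2V^{1/2}+\bar D_k}{(\alpha V)^{1/2}}<\frac14, \tag{5}$$

$$144\,(5V+2D_k)^2\le V. \tag{6}$$

For a convex $C^2$ function $R$ on $\mathbb R^n$, write $\|\mathbf u\|_{\mathbf x}^2=\mathbf u^T\nabla^2R(\mathbf x)\mathbf u$. Following [6], we call $R$ *self-concordant* if, whenever $r=\|\mathbf u\|_{\mathbf x}<1$,

$$(1-r)^2\,\nabla^2R(\mathbf x)\ \preceq\ \nabla^2R(\mathbf x+\mathbf u)\ \preceq\ (1-r)^{-2}\,\nabla^2R(\mathbf x). \tag{7}$$

This form suits (3), because $\log_\epsilon$ has no third derivative at $\epsilon$.

**Remark 1** Nothing is lost by using (7), since the usual condition $|D^3R(\mathbf x)[\mathbf u,\mathbf u,\mathbf u]|\le2\|\mathbf u\|_{\mathbf x}^3$ implies it [5, Theorem 4.1.6]. We recall the reason. The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal [9, Appendix 1], so $|D^3R(\mathbf x)[\mathbf u,\mathbf v,\mathbf v]|\le2\|\mathbf u\|_{\mathbf x}\|\mathbf v\|_{\mathbf x}^2$. Taking $\mathbf v=\mathbf u$ shows that $t\mapsto1/\|\mathbf u\|_{\mathbf x+t\mathbf u}$ is $1$-Lipschitz, whence $\|\mathbf u\|_{\mathbf x+t\mathbf u}\le r/(1-tr)$. Therefore $|\frac{d}{dt}\log\|\mathbf v\|^2_{\mathbf x+t\mathbf u}|\le2r/(1-tr)$, and integration over $[0,1]$ gives (7). If the Hessian can be singular, first add $\eta\|\mathbf x\|^2$ and then let $\eta\downarrow0$.

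## 4. CONVERGENCE ANALYSIS

We retain two of the properties listed in Section 3.

**Assumption 1** *The risk $\hat R_{k+1}$ is self-concordant.*

**Assumption 2** *The drift satisfies $\sup_{\boldsymbol\mu}|L_{k+1}(\boldsymbol\mu)-L_k(\boldsymbol\mu)|\le D_k$, and w.h.p.*

$$\sup_{\boldsymbol\mu}|\hat L_j(\boldsymbol\mu)-L_j(\boldsymbol\mu)|\le V,\qquad j=k,\,k+1. \tag{8}$$

Everything below is deterministic on the event (8). The first lemma is the estimate that we share with the earlier proofs [1–3]. It measures how much accuracy is lost when the epoch changes.

**Lemma 1** *Let Assumption 2 hold and let $\boldsymbol\mu_k$ be $V$-optimal for $\hat R_k$. On the event (8),*

$$\hat R_{k+1}(\boldsymbol\mu_k)-\hat R_{k+1}^*\le5V+2D_k. \tag{9}$$

**Proof:** The regularizers cancel, so $|\hat R_{k+1}-\hat R_k|=|\hat L_{k+1}-\hat L_k|\le2V+D_k$ everywhere. Hence the value at $\boldsymbol\mu_k$ and the minimum value each change by at most $2V+D_k$, and the suboptimality is at most $V+2(2V+D_k)$. ∎

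The second lemma shows that a small suboptimality is, by itself, enough for a Newton update to square it.

**Lemma 2** *Let $R$ be self-concordant on $\mathbb R^n$, with positive definite Hessian, and suppose that it attains its minimum $R^*$. If $R(\mathbf x)-R^*\le\delta\le1/300$, then $\mathbf x_+=\mathbf x-\nabla^2R(\mathbf x)^{-1}\nabla R(\mathbf x)$ satisfies*

$$R(\mathbf x_+)-R^*\le112\,\delta^2. \tag{10}$$

**Proof:** The statement is invariant under invertible affine changes of variable and under adding a constant to $R$. We may therefore assume that the minimizer is $\mathbf 0$, that $R(\mathbf 0)=0$, and that $\nabla^2R(\mathbf 0)=\mathbf I$. Let $B$ be the ball $\|\mathbf z\|\le1/10$.

For $0\le r\le1/10$, both $(1-r)^2$ and $(1-r)^{-2}$ lie within $2r/(1-r)^2\le\frac52r$ of $1$. Thus (7), centered at $\mathbf 0$, gives

$$\|\nabla^2R(\mathbf z)-\mathbf I\|\le\tfrac52\|\mathbf z\|\le\tfrac14,\qquad\mathbf z\in B. \tag{11}$$

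Since $\nabla R(\mathbf 0)=\mathbf 0$, Taylor's formula yields

$$\tfrac38\|\mathbf z\|^2\le R(\mathbf z)\le\tfrac58\|\mathbf z\|^2,\qquad\mathbf z\in B. \tag{12}$$

In particular $R\ge3/800>\delta$ on the boundary of $B$, and by convexity also outside $B$. So $\mathbf x\in B$ and $\|\mathbf x\|^2\le\frac83\delta$.

Write the update as

$$\mathbf x_+=\nabla^2R(\mathbf x)^{-1}\int_0^1\big[\nabla^2R(\mathbf x)-\nabla^2R(t\mathbf x)\big]\,\mathbf x\,dt.$$

By (11), the inverse has norm at most $\frac43$ and the bracket has norm at most $\frac52(1+t)\|\mathbf x\|$. Therefore

$$\|\mathbf x_+\|\le\tfrac43\cdot\tfrac52\cdot\tfrac32\,\|\mathbf x\|^2=5\|\mathbf x\|^2. \tag{13}$$

This places $\mathbf x_+$ in $B$, and (12) gives $R(\mathbf x_+)\le\frac58\big(5\cdot\frac83\delta\big)^2=\frac{1000}{9}\delta^2\le112\,\delta^2$. ∎

It remains to notice that (6) already makes the bound in (9) small enough for Lemma 2.

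**Theorem 1** *Let Assumptions 1 and 2 hold, let $\boldsymbol\mu_k$ be $V$-optimal for $\hat R_k$, and suppose that $144(5V+2D_k)^2\le V$. Then the update (4) satisfies*

$$\hat R_{k+1}(\boldsymbol\mu_{k+1})-\hat R_{k+1}^*\le V\qquad\text{w.h.p.} \tag{14}$$

**Proof:** Put $\delta=5V+2D_k$. From $144\delta^2\le V\le\delta/5$ we get $\delta\le1/720$. On the event (8), Lemmas 1 and 2 bound the left side of (14) by $112\delta^2\le V$. ∎

This is the conclusion of [1, Theorem 1]. It has been obtained without condition (5), the Lipschitz constant $\Delta$, or either bound on differences of gradients.

## 5. THE ROLE OF SELF-CONCORDANCE

The standard normalization of self-concordance need not survive multiplication by a factor less than one, and (3) contains the factors $1/N$ and $\beta V$. This is why we state Assumption 1 for the risk. The results on the decrement used in [2, 3] need it in the same form. The next example shows that no proof can avoid it by appealing only to the four numbered assumptions of [1].

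**Example 1** Take $m=1$, $V=10^{-8}$, $\alpha=100$, $\beta=1$, and $\epsilon=10^{-3}$. In (1), let $C(y)=-y^2/(2V)$ and $F\equiv G\equiv100V$. Then

$$f(\boldsymbol\mu,h)=V\big(\tfrac12\mu_1^2+100\mu_1+100\mu_2\big).$$

This loss is a convex quadratic, hence self-concordant, and $\Delta=V$. It does not depend on $h$, so there is no sampling error and $D_k=\bar D_k=0$. The left side of (5) is below $0.22$, and (6) holds. At every epoch,

$$\hat R_k(\boldsymbol\mu)=V\big[\phi_{101}(\mu_1)+\phi_{100}(\mu_2)\big],\qquad\phi_a(t)=\tfrac a2t^2+100t-\log_\epsilon t.$$

Let $a\in\{100,101\}$. The function $100t-\log_\epsilon t$ is minimized at $t=1/100$, so

$$1+\log100\le\min\phi_a\le1+\log100+a/20000.$$

At $t=1/50$ we have $\phi_a(t)-\min\phi_a\le a/5000+1-\log2<1/3$. Thus $\boldsymbol\mu_k=(1/50,1/50)$ is $V$-optimal. At the same point $\phi_a'(t)=a/50+50=t\phi_a''(t)$, so (4) returns $\boldsymbol\mu_{k+1}=\mathbf 0$. Since $\phi_a(0)=\log1000+3/2$,

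$$\phi_a(0)-\min\phi_a\ge\log10+\tfrac12-a/20000>\tfrac52.$$

The new suboptimality exceeds $5V$, and (14) fails.

If only the losses are known to be self-concordant, the risk can be rescaled, as Zhang and Xiao do for ridge-regularized losses [10]. Lemma 2 then applies unchanged.

**Corollary 1** *Suppose that the losses $f(\cdot,\mathbf h)$ are self-concordant with $\Delta$-Lipschitz gradients, that Assumption 2 holds, and that $\boldsymbol\mu_k$ is $V$-optimal for $\hat R_k$. Then (14) holds provided that*

$$144K(5V+2D_k)^2\le V,\qquad K=\frac1V\max\Big\{\frac\Delta\alpha,\frac1\beta\Big\}. \tag{15}$$

**Proof:** We first check that $K\hat R_{k+1}$ is self-concordant. With $w(t)=\max\{t,\epsilon\}$ and samples $\mathbf h^1,\dots,\mathbf h^N$,

$$\nabla^2\hat R_{k+1}(\boldsymbol\mu)=\frac1N\sum_{l=1}^N\nabla^2f(\boldsymbol\mu,\mathbf h^l)+\alpha V\mathbf I+\beta V\operatorname{diag}\{w(\mu_i)^{-2}\}.$$

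Suppose that $r^2=K\mathbf u^T\nabla^2\hat R_{k+1}(\boldsymbol\mu)\mathbf u<1$. The second term gives $r^2\ge\Delta\|\mathbf u\|^2\ge\mathbf u^T\nabla^2f(\boldsymbol\mu,\mathbf h^l)\mathbf u$, so each sample Hessian obeys (7) with this $r$. The third term gives $|u_i|\le r\,w(\mu_i)$. As $w$ is $1$-Lipschitz, $w(\mu_i+u_i)/w(\mu_i)\in[1-r,1+r]$. Because $(1+r)^{-2}\ge(1-r)^2$, the third term obeys (7) as well. The second term is constant, and summing proves the claim.

Now put $\delta=5V+2D_k$. From $144K\delta^2\le V\le\delta/5$ we get $K\delta\le1/720$. Rescaling does not change the Newton update. Lemma 1, followed by Lemma 2 applied to $K\hat R_{k+1}$, therefore bounds the left side of (14) by $112K\delta^2\le V$. ∎

For instance, if $D_k\le V$, then (15) holds whenever $\alpha\ge7056\Delta$ and $\beta\ge7056$, regardless of $N$.

## 6. CONCLUSION

For a self-concordant regularized risk, one-step tracking follows from two facts. A change of epoch raises the suboptimality to at most $5V+2D_k$, and a Newton update squares any sufficiently small suboptimality, up to a constant. The second fact needs only Taylor's formula and the estimate (11). This proves the theorem of [1] under its second condition alone. Self-concordance of the individual losses is not a substitute for that of the risk, but together with Lipschitz gradients it gives the same conclusion under the rescaled condition (15).
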